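# Sharp thresholds for the number of power series terms in a two-stage least squares estimator of a varying-coefficient spatial autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-stage least squares estimator of Sun, Zhang and Huang (2019) removes the varying coefficients of a spatial autoregressive model by inverting a series estimate of a conditional second moment matrix. That estimate need not be positive definite. The consequences are determined for a power series with $K=o(n)$ terms. The weights are row-normalized, the covariates are independent across units, the regressors with varying coefficients are continuous apart from a possible intercept, and moment, smoothness and rank conditions are imposed. When the index has a density bounded above and away from zero, the estimator is shown to be root-$n$ asymptotically normal if and only if $K=o(n^{5/8})$, and consistent if and only if $K=o(n^{3/4})$. Between these thresholds its error has scale $K^4/n^3$, and every subsequential limit has tail index $1/2$. Thresholds are also derived for index densities that vanish like a power at the endpoints. For bounded regressors, trimming restores normality up to $K=o(n)$.

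*Keywords:* Asymptotic theory; Heavy tails; Leverage; Semiparametric varying coefficient; Series approximation; Two-stage least squares estimation

## 1. Introduction

Varying-coefficient models let covariate effects change with an index variable, and spatial autoregressive models let each response depend on its neighbors. Sun et al. (2019) combined the two in the model

$$y_i=\lambda\sum_{j=1}^n w_{ij}y_j+z_i^T\beta+x_i^T\alpha(u_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $W=(w_{ij})$ is known, $u_i$ is a scalar, $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^q$. They estimated $\vartheta=(\lambda,\beta^T)^T$ with instruments of the type in Kelejian and Prucha (1998), after eliminating $\alpha$ through a formula involving the inverse of $\Omega(u)=E(x_ix_i^T|u_i=u)$. Each conditional expectation in that formula, including $\Omega$, is estimated by regression on $K$ series terms.

Regression weights take both signs, so the estimate of $\Omega(u_i)$ can be nearly singular although $\Omega$ is uniformly positive definite. It is natural to ask at what value of $K$ this begins to matter, and what happens afterwards.

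Following Newey (1997), Sun et al. (2019) required $K^3/n\to0$ for power series. Belloni et al. (2015) and Chen and Christensen (2015) weakened the corresponding condition for series regression to $K^2\log K/n\to0$. Cattaneo et al. (2019) studied nonlinear two-step estimators with $K=O(\sqrt n)$ and a uniformly consistent first step, and found a generic bias at $K\asymp\sqrt n$. Donald and Newey (1994) and Cattaneo et al. (2018) allowed $K=o(n)$ and $K\asymp n$, respectively, in the partially linear model. Their estimator, like the varying-coefficient estimator of Ahmad et al. (2005), uses an orthogonal projection and has no pointwise inverse. None of these results locates the point at which the estimator of Sun et al. (2019) fails.

This article locates it. Under Condition B of Section 3, and for an index density bounded above and away from zero, the thresholds are $n^{5/8}$ for normality and $n^{3/4}$ for consistency, with no logarithmic factors. Normality therefore survives well beyond $K\asymp\sqrt n$, although the first step is then no longer uniformly consistent. Within Condition B, the exponents do not depend on $p$ or on the distribution of $x_i$. They apply even to a scalar regressor confined to a short interval far from zero.

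Small denominators are known to give local polynomial estimators infinite variance (Seifert and Gasser, 1996) and weighting estimators non-normal limits (Ma and Wang, 2020). Here the main task is to count the small denominators. This requires two properties of the polynomial hat matrix at random points, in the range where polynomial fitting is exponentially ill-conditioned. For that instability, see Coppersmith and Rivlin (1992), Rakhmanov (2007), Adcock et al. (2019) and Xu and Zhang (2024).

Section 2 describes the estimator and a trimmed version. Section 3 gives the asymptotic results, Section 4 an example, and Section 5 some remarks. The proofs are in the Appendix.

## 2. Series-based two-stage least squares estimation

### 2.1. Estimation of the parametric components

Let $Y=(y_1,\dots,y_n)^T$, $Z=(z_1,\dots,z_n)^T$, $B=(WY,Z)$, $H=(WZ,Z)$ and $f_i=x_i^T\alpha(u_i)$. Model (1) reads $Y=B\vartheta+f+\varepsilon$.

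Let $P$ be the hat matrix of the regression on $(1,u_i,\dots,u_i^{K-1})$, with leverages $\ell_i=P_{ii}$. The series estimate of $\Omega(u_i)$ is $D_i=\sum_jP_{ij}x_jx_j^T$. For $v\in\mathbb R^n$, define $\hat v=Mv$ by

$$\hat v_i=v_i-x_i^TD_i^{-1}\sum_jP_{ij}x_jv_j. \tag{2}$$

Applying (2) to each column gives $\hat Y$, $\hat B$ and $\hat H$. The estimator (11) of Sun et al. (2019) is

$$\hat\vartheta=[\hat B^T\hat H(\hat H^T\hat H)^{-1}\hat H^T\hat B]^{-1}\hat B^T\hat H(\hat H^T\hat H)^{-1}\hat H^T\hat Y. \tag{3}$$

Generalized inverses are used in (3) if necessary. The infeasible instrument matrix $\tilde H$ has entries $h_i-x_i^T\Omega(u_i)^{-1}E(x_ih_i|u_i)$, where $h$ runs over the columns of $H$.

### 2.2. A trimmed estimator

Let $\omega_0=\inf_u\lambda_{\min}\{\Omega(u)\}$, fix $\omega\in(0,\omega_0)$, and put

$$\mathcal G=\{i:\lambda_{\min}(D_i)\ge\omega\}.$$

A subscript $\mathcal G$ means that the rows outside $\mathcal G$ are set to zero. In the spirit of Robinson (1988), let $\check\vartheta$ be (3) computed from $\hat Y_{\mathcal G}$, $\hat B_{\mathcal G}$ and $\hat H_{\mathcal G}$.

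## 3. Asymptotic results and variance estimation

The letters $c$ and $C$ denote positive constants that may change from line to line. Norms are Euclidean or spectral.

**Condition B.**

- **B.1** $W$ is nonrandom, with zero diagonal and unit row sums, and $|\lambda|<1$. The matrix $I-\lambda W$ is invertible. The absolute row and column sums of $W$ and $(I-\lambda W)^{-1}$ are bounded uniformly in $n$.
- **B.2** The vectors $(u_i,x_i,z_i,\varepsilon_i)$ are i.i.d., with a law free of $n$. For some $a\ge0$, the density of $u_i$ on $[0,1]$ lies between $c\{u(1-u)\}^a$ and $C\{u(1-u)\}^a$.
- **B.3** Either $x_i=\xi_i$ or $x_i=(1,\xi_i^T)^T$, where $\xi_i$ has dimension at least one and conditional density $\rho(\xi|u)$. This density vanishes outside an open convex set $\mathcal X$. Uniformly in $u$, it is bounded away from zero on compact subsets of $\mathcal X$, and $(1+\|\xi\|)^k\rho(\xi|u)$ is bounded for every $k$.
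- **B.4** Given $(u_i,x_i)$, the mean of $z_i$ has norm at most $C(1+\|x_i\|)$, its fourth central moments are at most $C$, and its first coordinate has variance at least $c$. Given $(u_i,x_i,z_i)$, the error $\varepsilon_i$ has mean zero, variance $\sigma_i^2\ge c$ and fourth moment at most $C$.
- **B.5** $K=o(n)$. The functions $\Omega$, $\Omega\alpha$, $E(x_iz_i^T|u_i=\cdot)$ and $E(x_i|u_i=\cdot)$ are Lipschitz, and polynomials of degree less than $K$ approximate them uniformly with error $o(n^{-1/2})$.
- **B.6** $n^{-1}E(\tilde H^TB)\to Q_1$, $n^{-1}E(\tilde H^T\tilde H)\to Q_2$ and $n^{-1}\tilde H^T\mathrm{diag}(\sigma_i^2)\tilde H\xrightarrow{P}Q_3$. The three limits have full column rank.

Conditions B.1 and B.6 correspond to Conditions A.1 and A.7 of Sun et al. (2019). Condition B.3 implies $\omega_0>0$. It allows bounded and Gaussian regressors, but excludes discrete regressors other than the intercept. The approximation requirement in B.5 is an undersmoothing condition. By Jackson's theorem, it follows from the Lipschitz property whenever $K/\sqrt n\to\infty$.

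### 3.1. Asymptotic results

The results are expressed through

$$m=\max\{1,(K^{2a+2}/n)^{1/(2a+1)}\}. \tag{4}$$

For $a=0$, this is $\max(1,K^2/n)$. The same quantity is the exponent of ill-conditioning in Adcock et al. (2019). Lemma 1 shows that it also measures the number of observations with appreciable leverage.

**Lemma 1.** *Assume B.2 and $K=o(n)$, and let $n$ be large.*

(i) $E(\sum_i\ell_i^3)^2\le Cm^2$.

(ii) *For every $\ell_0\in(0,1/2]$ and $\Lambda>0$ there are $\delta_0,c,m_0>0$ with the following property. If $m\ge m_0$, then with probability at least $1/2$ there are at least $cm$ indices $i$ such that*

$$\ell_i\le\ell_0,\qquad\sum_{j\in J_i}|P_{ij}|\ge\Lambda,\qquad\text{where }J_i=\{j\ne i:|P_{ij}|\ge\delta_0\}. \tag{5}$$

Because $\Lambda$ is arbitrary, these rows have enough negative weight to make $D_i$ singular, however small $\mathcal X$ is. The next lemma measures the effect on (2).

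**Lemma 2.** *Under Condition B, the following hold for large $n$.*

(i) *If $v$ is $f$, $\varepsilon$ or a column of $H$ or $B$, then $\Pr(\sum_{i\notin\mathcal G}\hat v_i^2>s)\le Cm/\sqrt s$ for all $s>0$.*

(ii) *There is $m_0$ such that, for $m\ge m_0$ and $0<\delta\le1$, with probability at least $c\min(1,m\delta)$ some $i$ has $\|x_i\|\le C$ and $|M_{ii}|\ge1/\delta$.*

Taking $\delta=1/m$ shows that the $D_i$ are not uniformly consistent when $m\to\infty$. The worst row of $M$ has size about $m$. It enters both the instruments and the response, and so contributes about $m^2$ to the estimating equation. The thresholds arise from comparing $m^2$ with $\sqrt n$ and with $n$.

**Theorem 1.** *Under Condition B, there are $c,C,t_0,m_0>0$ such that, for large $n$,*

(a) *for $0<t\le1$,*
$$\Pr(\|\hat\vartheta-\vartheta\|>t)\le C\Big(\frac1{nt^2}+\frac m{\sqrt{nt}}\Big);$$

(b) *if $m\ge m_0$, then for $0<t\le t_0$,*
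$$\Pr(\|\hat\vartheta-\vartheta\|>t)\ge c\min\Big(1,\frac m{\sqrt{nt}}\Big).$$

Let $\Phi=(Q_1^TQ_2^{-1}Q_1)^{-1}Q_1^TQ_2^{-1}$. Then $\Sigma_\vartheta=\Phi Q_3\Phi^T$ is the asymptotic covariance matrix of the infeasible estimator.

**Theorem 2.** *Assume Condition B.*

(a) *$\hat\vartheta$ is consistent if and only if $m=o(n^{1/2})$, that is, $K=o(n^{(2a+3)/(4a+4)})$.*

(b) *If $m=o(n^{1/4})$, that is, $K=o(n^{(2a+5)/(8a+8)})$, then $\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{\mathcal D}N(0,\Sigma_\vartheta)$. Otherwise $\sqrt n(\hat\vartheta-\vartheta)$ does not converge to any normal law.*

(c) *If $\liminf m/n^{1/4}>0$ and $m=o(n^{1/2})$, then $nm^{-2}(\hat\vartheta-\vartheta)$ is tight. Every subsequential limit $V$ satisfies $\Pr(\|V\|>s)\asymp s^{-1/2}$ for $s\ge1$.*

(d) *If $m\to\infty$, then $E\min(1,\|\hat\vartheta-\vartheta\|^2)\asymp\min(1,m/\sqrt n)$.*

Parts (b) and (d) apply together when $a=0$ and $n^{1/2}\ll K\ll n^{5/8}$. The estimator is then root-$n$ normal, yet its truncated mean squared error is of order $K^2/n^{3/2}$, which exceeds $n^{-1/2}$. Sparse index tails lower both thresholds. For $a=1$ they are $n^{7/16}$ and $n^{5/8}$.

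### 3.2. Trimming and estimation of the asymptotic covariance matrix

Let $\mu_n=E\max_{i\le n}\|x_i\|^2$.

**Theorem 3.** *Assume Condition B, $0<\omega<\omega_0$ and $K\mu_n=o(n)$.*

(a) $\sqrt n(\check\vartheta-\vartheta)\xrightarrow{\mathcal D}N(0,\Sigma_\vartheta)$.

(b) *If $\sigma_i^2=\sigma^2$ is constant, then*
$$\|\hat Y_{\mathcal G}-\hat B_{\mathcal G}\check\vartheta\|^2\,[\hat B_{\mathcal G}^T\hat H_{\mathcal G}(\hat H_{\mathcal G}^T\hat H_{\mathcal G})^{-1}\hat H_{\mathcal G}^T\hat B_{\mathcal G}]^{-1}\xrightarrow{P}\Sigma_\vartheta.$$

For bounded $x_i$, the rate condition is just $K=o(n)$. Under B.3 it always holds if $K\le n^{1-\epsilon}$ for some $\epsilon>0$.

## 4. An example

The Monte Carlo design of Sun et al. (2019) uses power series, with $u_i$ uniform, $x_i$ standard normal, $z_i$ standard exponential and $\varepsilon_i$ normal. We take these variables to be independent. The weights average over the other members of groups of ten, and $\alpha(u)=6\sin(2\pi u)$.

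Conditions B.1–B.4 hold with $a=0$, and B.5 holds if $\log n\le K=o(n)$. Since $W$ has two eigenvalues, $W(I-\lambda W)^{-1}=k_0I+k_1W$ with $k_1\ne0$. Hence

$$Q_2=\begin{pmatrix}10/9&1\\1&2\end{pmatrix},\qquad Q_1=Q_2\begin{pmatrix}\beta k_1&0\\\beta k_0&1\end{pmatrix},\qquad Q_3=\sigma^2Q_2,$$

and B.6 holds for $\beta\ne0$. The thresholds for this design are therefore $n^{5/8}$ and $n^{3/4}$.

The first row of their Table 1 gives $\hat\lambda$ a standard deviation of 0.229, an average standard error of 0.140 and coverage of 0.931. This pattern suggests rare large errors, as in Theorem 2(d). The comparison is only suggestive, because $K^2/n=0.18$ there and our lower bounds require large $m$.

## 5. Concluding remarks

Under Condition B, the power series estimator (3) is governed by about $m$ observations near the ends of the index range. It is root-$n$ normal exactly when $m=o(n^{1/4})$ and consistent exactly when $m=o(n^{1/2})$. Theorem 3 shows that these limits come from the untrimmed inverse and not from the model.

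We have found the tail index of the limits in Theorem 2(c), but not their laws. Discrete regressors and other bases would need different arguments.

## Appendix A. Proofs

Throughout, $n$ is large. Put $U=(u_1,\dots,u_n)$, $\Omega_i=\Omega(u_i)$, $b=2a+1$, $g_i=D_i^{-1}x_i$ and $R_i=D_i-\ell_ix_ix_i^T$. We have $\sum_jP_{ij}=1$, $\sum_jP_{ij}^2=\ell_i\in(0,1]$ and $\sum_i\ell_i=K$. The Christoffel–Darboux formula gives orthonormal vectors $\phi,\phi'\in\mathbb R^n$ and a number $|\varrho|\le1$ with

$$(u_i-u_j)P_{ij}=\varrho(\phi_i\phi'_j-\phi'_i\phi_j). \tag{6}$$

We use the following fact twice.

**(F)** Let $|J|\ge p+1$ and $c_j\ne0$ for $j\in J$. The points of $\mathcal X^J$ at which the $x_j$ span $\mathbb R^p$ form a dense, open and connected set, since the complement is algebraic of codimension $|J|-p+1\ge2$. On this set, $(\xi_j)\mapsto\sum_Jc_jx_jx_j^T$ is an open map into the symmetric matrices, with the $(1,1)$ entry held fixed if there is an intercept. Indeed, its differential is $\Upsilon+\Upsilon^T$ with $\Upsilon=\sum_Jc_j\dot x_jx_j^T$, and $\Upsilon$ is arbitrary apart from a zero first row in the intercept case.

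Each row of $P$ consists of values of a nonzero polynomial of degree less than $K$. It therefore has at least $n-K+1$ nonzero entries. By (F), $\det D_i$ is a nonzero polynomial in the $\xi_j$, so $D_i$ is almost surely invertible.

### Proof of Lemma 1

Write $u_i=(1-\cos\varphi_i)/2$ with $\varphi_i\in[0,\pi]$. The density of $\varphi_i$ is of order $\sin^b\varphi$. The regression space becomes the space $\mathcal T$ of even trigonometric polynomials of degree less than $K$.

Fix an integer $k\ge b+2$ and let $K'=\lceil K/k\rceil$. The Jackson kernel $\mathcal J(s)=[\sin(K's/2)/\{K'\sin(s/2)\}]^{2k}$ belongs to $\mathcal T$ and satisfies

$$\mathcal J(0)=1,\qquad0\le\mathcal J(s)\le C(1+K|s|)^{-b-3}\quad(|s|\le\pi).$$

Divide $[0,\pi]$ into $16K$ equal cells $I_l$. Let $n_l$ be the number of observations in $I_l$, and $\nu_l=En_l$. With $l^*=\min(l,16K+1-l)$, we have $\nu_l\asymp nK^{-b-1}l^{*b}$. Thus

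$$\nu_l\ge c(l^*/m)^b,\qquad\nu_l\le C\nu_k(1+|k-l|)^b.$$

Call $I_l$ deficient if $n_l<\nu_l/2$, and let $\Delta$ be the number of deficient cells. By the Chernoff and Minkowski inequalities,

$$(E\Delta^2)^{1/2}\le\sum_le^{-\nu_l/16}\le Cm. \tag{7}$$

*Proof of (i).* Add an artificial observation of weight $\nu_l$ at the midpoint of every deficient cell. Let $\|\psi\|_*^2$ be the weighted sum of squares of $\psi$ over the enlarged design. The new leverages of the original points are

$$\ell_i^*=\sup_{\psi\in\mathcal T}\psi(\varphi_i)^2/\|\psi\|_*^2\le\ell_i.$$

The leverages of either design sum to $K$, and each artificial point has leverage at most one. Hence $\sum_i(\ell_i-\ell_i^*)\le\Delta$.

Let $\varphi_i\in I_l$ and $\psi\in\mathcal T$. The polynomial $\psi(\cdot)\mathcal J(\cdot-\varphi_i)$ has degree less than $2K$. Its modulus attains a maximum, at least $|\psi(\varphi_i)|$, in some $I_k$ or $-I_k$. By Bernstein's inequality, the modulus is at least half its maximum throughout that interval. Since $\psi$ is even,

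$$\min_{I_k}\psi^2\ge c(1+|k-l|)^{2b+6}\psi(\varphi_i)^2.$$

It follows that $\|\psi\|_*^2\ge(\nu_k/2)\min_{I_k}\psi^2\ge c\nu_l\psi(\varphi_i)^2$, so $\ell_i^*\le C/\nu_l$. Consequently

$$\sum_i\ell_i^3\le\sum_ln_l\min(1,C/\nu_l)^3+3\Delta.$$

Since $(En_l^2)^{1/2}\le1+\nu_l$, the $L^2$ norm of the right side is at most $C\sum_l(1+\nu_l)^{-2}+Cm\le Cm$.

*Proof of (ii).* Put $d_{ij}=K|\varphi_i-\varphi_j|$ and $\psi_i=\mathcal J(\cdot-\varphi_i)+\mathcal J(\cdot+\varphi_i)\in\mathcal T$. Then $\psi_i(\varphi_i)\ge1$ and $0\le\psi_i(\varphi_j)\le C(1+d_{ij})^{-b-3}$. Call $j$ high if $\ell_j>\ell_0$. By (7) and (i), with probability at least $3/4$ there are at most $C_1m$ empty cells and at most $C_1m$ high points.

Consider the window of cells with $\Gamma m<l\le2\Gamma m$. For fixed $\Gamma$, it lies in $[0,\pi/4]$ because $m/K\to0$. Pick one point from each nonempty cell of the window. For every $j$, the sum of $\psi_i(\varphi_j)$ over picked $i$ is bounded. Hence all but $C_2m$ picked points satisfy

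$$\sum_{j\text{ high}}\psi_i(\varphi_j)\le1/4. \tag{8}$$

The constants $C_1,C_2$ do not depend on $\Gamma$. Taking $\Gamma=C_1+C_2+3$ leaves at least $2m$ picked points satisfying (8), none of which is high.

Let $\varpi(d)=d+d^{-1/2}$ and $S_i=\sum_{j\ne i}\psi_i(\varphi_j)\varpi(d_{ij})$. The points $K\varphi_j$ have intensity at most $C(s/m)^b$ at $s$. For $\varphi_i$ in the window, therefore,

$$E(S_i|\varphi_i)\le C\int_0^\infty(1+s)^{-b-3}\varpi(s)(\Gamma+s)^b\,ds\le C.$$

The window contains $O(m)$ points in expectation. So, for a large constant $S$, with probability at least $3/4$ at most $m$ of them have $S_i>S$. With probability at least $1/2$, there are thus at least $m$ picked points satisfying both (8) and $S_i\le S$.

For such a point, $P$ reproduces $\psi_i$, and so

$$\sum_{j\ne i}P_{ij}\psi_i(\varphi_j)=(1-\ell_i)\psi_i(\varphi_i)\ge1/2.$$

By (8), there is a partner $i'\ne i$, not high, with $|P_{ii'}|\ge\varpi(d_{ii'})/(4S)$. This implies $|P_{ii'}|\ge1/(4S)$ and $(4S)^{-2}\le d_{ii'}\le4S$. Retain $N\ge cm$ of the points, $i_1,\dots,i_N$ in increasing order, at mutual $d$-distances of at least $12S$. The pairs $\{i,i'\}$ are then disjoint.

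Set $A_{kl}=K^2m^{-1}(u_k-u_l)P_{kl}$. We have

$$|u_k-u_l|=\sin\{(\varphi_k+\varphi_l)/2\}\sin\{|\varphi_k-\varphi_l|/2\}.$$

Hence $|A_{ii'}|\ge c$ for each pair, and $|A_{kl}|\le Cd_{kl}|P_{kl}|$ for all members of pairs. By (6), any two pairs satisfy the Plücker identity

$$A_{ii'}A_{jj'}=A_{ij}A_{i'j'}-A_{ij'}A_{i'j}.$$

Therefore

$$|P_{kl}|\ge c/d_{ij}\quad\text{for some }k\in\{i,i'\},\ l\in\{j,j'\}. \tag{9}$$

We now sum a harmonic series, as in classical lower bounds for Lebesgue functions (Erdős and Szabados, 1978). Fix $L$ and let $\mathcal H=\sum_{k\le L}1/k$. Since $\sum_{s\le N-L}d_{i_si_{s+k}}\le C_3kN$ for $k\le L$, at least $N/2-L$ values of $s$ satisfy

$$\sum_{k\le L}d_{i_si_{s+k}}/k^2\le2C_3\mathcal H.$$

For these values, each distance is at most $2C_3\mathcal HL^2$, and the Cauchy–Schwarz inequality gives $\sum_{k\le L}1/d_{i_si_{s+k}}\ge\mathcal H/(2C_3)$. By (9), one of the rows $i_s,i_s'$ has off-diagonal entries of modulus at least $\delta_0=c/(\mathcal HL^2)$ whose moduli sum to at least $c\mathcal H$. Here $c$ does not depend on $L$. Choose $L$ with $c\mathcal H\ge\Lambda$, and then $m_0$ so that $N\ge4L$. ∎

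### An expansion of the residuals

The data are i.i.d., so the laws of the estimators are unchanged if $W$ is replaced by $W^\pi=(w_{\pi(i)\pi(j)})$, where $\pi$ is an independent uniform permutation. We make this replacement.

Every vector $v$ in Lemma 2(i) has the form $A^\pi r$. Here $A$ is $I$, $W$ or $W(I-\lambda W)^{-1}$, and $r_i$ is a fixed linear combination of $z_i,f_i,\varepsilon_i$. Let $c_1=\mathrm{tr}(A)/n$, and let $c_1+c_2$ be the common row sum of $A$. Define

$$\gamma(u)=\Omega(u)^{-1}\{c_1E(x_ir_i|u_i=u)+c_2E(x_i|u_i=u)Er_1\},$$

and put $\gamma_i=\gamma(u_i)$ and $\tilde v_i=v_i-x_i^T\gamma_i$. The function $\gamma$ is bounded and Lipschitz, uniformly in $n$. This definition agrees with that of $\tilde H$, and gives $\tilde f=0$ and $\tilde\varepsilon=\varepsilon$.

Let $\kappa$ be one plus the sum, over the finitely many $r$, of $n^{-1}[\sum_j\{E(r_j|u_j)-Er_j\}]^2$. Then $E\kappa\le C$. We claim that, for $U$-measurable $\zeta_j\in\mathbb R^p$,

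$$E\Big\{\Big(\sum_j\zeta_j^Tx_j\tilde v_j\Big)^2\Big|U\Big\}\le C\kappa\sum_j\|\zeta_j\|^2. \tag{10}$$

Put $s_j=\zeta_j^Tx_j$, and first hold the data fixed. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives

$$\mathrm{Var}_\pi F\le(2n)^{-1}\sum_{i<j}E_\pi(\Delta_{ij}F)^2,$$

where $\Delta_{ij}F$ is the change caused by exchanging $i$ and $j$. Take $F=s^TA^\pi r$, and let $e$ be the difference of the $i$th and $j$th unit vectors. Then

$$\Delta_{ij}F=-(s^Te)(e^TA^\pi r)-(s^TA^\pi e)(e^Tr)+(s^Te)(e^TA^\pi e)(e^Tr).$$

By B.1, $E_\pi(A^\pi r)_i^2\le C(r_i^2+\|r\|^2/n)$, and similarly for $s^TA^\pi$. Thus

$$E_\pi(\Delta_{ij}F)^2\le C(s_i^2+s_j^2+\|s\|^2/n)(r_i^2+r_j^2+\|r\|^2/n).$$

It follows that $\mathrm{Var}_\pi F\le C\sum_js_j^2(r_j^2+\|r\|^2/n)$, whose expectation given $U$ is at most $C\sum_j\|\zeta_j\|^2$.

Next, with $\bar r_{-j}$ the mean of the $r_l$, $l\ne j$,

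$$E_\pi\tilde v_j=(c_1r_j+c_2Er_1-x_j^T\gamma_j)+c_2(\bar r_{-j}-Er_1).$$

Given $U$, the products of $x_j$ with the first term are independent and centered, with bounded variances. For the second term, use the Cauchy–Schwarz inequality, the conditional independence of $x_j$ and $\bar r_{-j}$, and $nE\{(\bar r_{-j}-Er_1)^2|U\}\le C\kappa$. This proves (10).

By (2), $\hat v_i=\tilde v_i-g_i^TN_i$, where

$$N_i=\sum_jP_{ij}x_j\tilde v_j+\sum_jP_{ij}x_jx_j^T(\gamma_j-\gamma_i). \tag{11}$$

Define

$$\chi_i=\sum_jP_{ij}^2(u_i-u_j)^2+\sum_\psi\Big|\psi(u_i)-\sum_jP_{ij}\psi(u_j)\Big|^2,$$

where $\psi$ runs over the entries of the four functions in B.5. Summed over $i$, the first part is at most $2$ by (6), and the second is $o(1)$ by B.5. Hence $\sum_i\chi_i\le C$. Given $U$, the variance and the squared mean of the second sum in (11) are both at most $C\chi_i$. Together with (10), this gives $E(\|N_i\|^2|U)\le C(\kappa\ell_i+\chi_i)$.

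We next separate the contribution of unit $i$. Let $\mathcal F_i$ be generated by $\pi$, $U$ and the data of the other units. Put

$$\tau_i=1+\|x_i\|+\|z_i\|+|\varepsilon_i|,\qquad T_i=1+\sum_{j\ne i}(|A^\pi_{ij}|+|A^\pi_{ji}|)\tau_j,$$

$$N_i^\circ=N_i-\ell_ix_i\tilde v_i-r_i\sum_{j\ne i}P_{ij}A^\pi_{ji}x_j,\qquad\Xi_i=\|N_i^\circ\|+\sqrt{\ell_i}\,T_i.$$

The variables $T_i$ and $\Xi_i$ are $\mathcal F_i$-measurable. Also $E(T_i^4|U)\le C$ and $E(\tau_i^4|u_i,x_i)\le C(1+\|x_i\|)^4$. Since $|P_{ij}|\le\sqrt{\ell_i}$, we have $\|N_i-N_i^\circ\|\le C\sqrt{\ell_i}\,\tau_i^2T_i$. Therefore

$$|\tilde v_i|\le C\tau_iT_i,\qquad\|N_i\|\le C\tau_i^2\Xi_i,\qquad E(\Xi_i^2|U)\le C(\kappa\ell_i+\chi_i). \tag{12}$$

Finally, by the Marcinkiewicz–Zygmund inequality, the conditional central moments of order $2k$ of $D_i$ and $R_i$ are at most $C_k\ell_i^k$. Moreover $E(R_i|U)=\Omega_i+o(1)+O(\ell_i)$ uniformly. Hence, for every $k$,

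$$E(\|D_i-\Omega_i\|^4|U)^{1/2}\le C(\ell_i+\chi_i),\qquad\Pr\{\lambda_{\min}(R_i)<\omega|U\}\le C_k\ell_i^k. \tag{13}$$

The second bound is trivial when $\ell_i$ is bounded away from zero. Note that $i\notin\mathcal G$ implies $\lambda_{\min}(R_i)<\omega$.

**Lemma 3.** *Under Condition B:*

(i) *$E\|\hat v_{\mathcal G}-\tilde v\|^2\le CK$, and $\Pr(\|\tilde v\|^2>Cn)\le C/n$.*

(ii) *For each $\epsilon>0$, the matrices $n^{-1}\hat H_{\mathcal G}^T\hat B_{\mathcal G}$ and $n^{-1}\hat H_{\mathcal G}^T\hat H_{\mathcal G}$ are within $\epsilon$ of $Q_1$ and $Q_2$, except with probability $O(K/n)$.*

(iii) *$\hat H_{\mathcal G}^T(\hat f+\hat\varepsilon)=\tilde H^T\varepsilon+\mathcal R$, where $E\|\mathcal R\|\le C\sqrt{K\mu_n}$.*

*Proof.* On $\mathcal G$, $\|g_i\|\le\|x_i\|/\omega$. By (12), $E\sum_{i\in\mathcal G}(g_i^TN_i)^2\le CK$. By (13) and the Cauchy–Schwarz inequality, $E\sum_{i\notin\mathcal G}\tilde v_i^2\le CK$. This proves the first bound in (i).

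Given $\pi$, each inner product $\tilde v^T\tilde v'$ is a quadratic form in i.i.d. vectors with bounded fourth moments, and its matrix has bounded norm. Its conditional mean and variance are thus $O(n)$, and the mean does not depend on $\pi$. Also $E(\tilde H^T\tilde B)=E(\tilde H^TB)$, because $E(x_i\tilde h_i|u_i)=0$. Chebyshev's and Markov's inequalities now give the rest of (i) and (ii).

For (iii), fix a column $h$ of $H$. Put $\eta_i=1(i\in\mathcal G)g_i\hat h_i$ and $\eta_i^0=\Omega_i^{-1}x_i\tilde h_i$. Since $\|1(i\in\mathcal G)D_i^{-1}-\Omega_i^{-1}\|\le C\|D_i-\Omega_i\|$, (12) and (13) give $E\|\eta-\eta^0\|^2\le CK$.

We have $\hat f_i=g_i^TF_i$, where $F_i=D_i\alpha(u_i)-\sum_jP_{ij}x_jf_j$. As $\tilde f=0$, (11) gives $E\|F\|^2\le C$. The component of $\mathcal R$ corresponding to $h$ is

$$(\hat h_{\mathcal G}-\tilde h)^T\varepsilon-\sum_j\varepsilon_jx_j^T\sum_iP_{ji}\eta_i+\sum_i\eta_i^TF_i. \tag{14}$$

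Consider the space of sequences $(\Psi_1(u_i)\alpha(u_i)+\Psi_2(u_i))_{i\le n}$, where $\Psi_1$ and $\Psi_2$ are matrix and vector polynomials of degree less than $K$. It depends only on $U$ and has dimension at most $(p^2+p)K$. It contains $F$ and the range of $P\otimes I_p$. Let $\Pi$ be the orthogonal projection onto it. Applying (10) to an orthonormal basis gives $E\|\Pi\eta^0\|^2\le CK$, and hence $E\|\Pi\eta\|^2\le CK$.

Conditioning on $\pi$ and the covariates in the first two terms, we bound the expected moduli of the three terms of (14) by

$$C\sqrt K,\qquad CE(\max_j\|x_j\|\,\|\Pi\eta\|),\qquad E(\|\Pi\eta\|\,\|F\|).$$

Each is at most $C\sqrt{K\mu_n}$. ∎

### Proof of Lemma 2

*Proof of (i).* We use the classical weak-type bound for a logarithmic derivative; see Kane (2014) for a related use. Given $\mathcal F_i$,

$$\det D_i=\det R_i+\ell_ix_i^T\mathrm{adj}(R_i)x_i$$

is almost surely a nonzero polynomial of degree at most two in $\xi_i$. The coordinates $g_i^\xi$ of $g_i$ that correspond to $\xi_i$ satisfy

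$$g_i^\xi=(2\ell_i)^{-1}\nabla_{\xi_i}\log|\det D_i|.$$

As a function of $\xi_{il}$ alone, $2\ell_ig^\xi_{il}$ is a sum of at most two terms $1/(\xi_{il}-\zeta)$ with $\zeta\in\mathbb C$. Therefore

$$\int_{\mathbb R}\min\{1,(g^\xi_{il}/s)^2\}\,d\xi_{il}\le C/(\ell_is). \tag{15}$$

If there is an intercept, then $(D_i)_{11}=1$, and the first equation of $D_ig_i=x_i$ gives $|g_{i1}|\le1+\|D_i\|\|g_i^\xi\|$. In either case,

$$1+\|g_i\|\le C(1+\|R_i\|)(1+\|x_i\|)^2(1+\|g_i^\xi\|).$$

Given $\mathcal F_i$ and $x_i$, the probability that $\tau_i^2(1+\|x_i\|)^2(1+\|g_i^\xi\|)$ exceeds $s$ is at most

$$C(1+\|x_i\|)^8\min\{1,(1+\|g_i^\xi\|)^2/s^2\}.$$

Integrating with B.3 and (15), we obtain

$$\Pr\{\tau_i^2(1+\|g_i\|)>s|\mathcal F_i\}\le C(1+\|R_i\|)/(\ell_is).$$

By (12), $|\hat v_i|\le C\tau_i^2(1+\|g_i\|)(T_i+\Xi_i)$. Put $V_i=1(i\notin\mathcal G)|\hat v_i|$. Hölder's inequality and (13) with $k=16$ give

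$$\Pr(V_i>s|U)\le\frac C{\ell_is}E\big[(T_i+\Xi_i)(1+\|R_i\|)1\{\lambda_{\min}(R_i)<\omega\}\big|U\big]\le\frac{C\sqrt\kappa\,\ell_i^3}s.$$

Lemma 1(i) now yields $\sum_i\Pr(V_i>s)\le Cm/s$ for all $s>0$. Truncating at $s$,

$$\Pr\Big(\sum_iV_i^2>s^2\Big)\le\frac{Cm}s+\frac1{s^2}\int_0^s2t\,\frac{Cm}t\,dt=\frac{3Cm}s.$$

*Proof of (ii).* When $R_i$ is invertible, put $\Psi_i=1+\ell_ix_i^TR_i^{-1}x_i=\det D_i/\det R_i$. The Sherman–Morrison formula gives $M_{ii}=1/\Psi_i$. For a constant $C_0$ chosen below, let

$$E_i=\{|\Psi_i|\le\delta,\ \ \|x_i\|+\|R_i^{-1}\|\le C_0,\ \ \|\nabla_{\xi_i}\Psi_i\|\ge1/C_0\}.$$

We condition on a design for which the conclusion of Lemma 1(ii) holds, with $\ell_0$ and $\Lambda$ chosen in Step 1.

*Step 1: $D_i$ can leave the positive definite cone.* By B.3, $\Omega_{pp}(u)$ is bounded and stays a fixed distance from the ends of the range of $x_{ip}^2$. So there are fixed points $\xi^\pm\in\mathcal X$ whose regressor vectors satisfy

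$$(x_p^-)^2+c\le\Omega_{pp}(u)\le(x_p^+)^2-c\quad\text{for all }u.$$

Let $i$ satisfy (5). If $\ell_0$ is small, Chebyshev's inequality shows that, with probability at least $1/2$,

$$\|D_i-\Omega_i\|\le\omega_0/2,\qquad\Big|\sum_{j\in J_i}P_{ij}\{x_{jp}^2-\Omega_{pp}(u_j)\}\Big|\le1.$$

On this event, replace each $\xi_j$, $j\in J_i$, by $\xi^-$ if $P_{ij}>0$ and by $\xi^+$ otherwise. The new matrix has $(D_i)_{pp}\le C-c\Lambda$. Choose $\Lambda\ge p+1$ so that this is at most $-1$. Note that $p+1\le|J_i|\le\delta_0^{-2}$ and $\ell_i\ge\delta_0^2$.

*Step 2: $\Pr(E_i|U)\ge c\delta$.* Choose a fixed compact set $\mathcal K\subset\mathcal X$ containing $\xi^\pm$, such that $\xi_i$ and all $\xi_j$, $j\in J_i$, lie in $\mathcal K$ with probability at least $3/4$. Regard $D_i$ as a function of these variables, with parameter

$$\theta=\Big(\ell_i,\ (P_{ij})_{j\in J_i},\ \sum_{j\notin J_i\cup\{i\}}P_{ij}x_jx_j^T\Big).$$

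For each size of $J_i$, let $\Theta$ be the set of parameters with the following properties:

- $\delta_0^2\le\ell_i\le1/2$ and $\delta_0\le|P_{ij}|\le1$, and $(D_i)_{11}=1$ if there is an intercept.
- There are two configurations in $\mathcal K$ with the same $\xi_i$. The first gives $(\omega_0/2)I\preceq D_i\preceq CI$, and the second gives $(D_i)_{pp}\le-1$.

The set $\Theta$ is compact and does not depend on $n$. By Step 1, $\Pr(\theta\in\Theta|U)\ge1/4$.

Fix $\theta\in\Theta$. After a small perturbation, $x_i\ne0$ and the $x_j$, $j\in J_i$, span $\mathbb R^p$ in both configurations. Hold $x_i$ fixed. By (F), the values of $D_i$ over spanning configurations form an open connected set. This set contains a positive definite matrix and a matrix with a negative eigenvalue, so it contains a singular positive semidefinite matrix $D^0$.

Take a unit vector $e$ close to the kernel of $D^0$ with $e^Tx_i\ne0$. For small $\epsilon>0$, the set also contains $(I-ee^T)(D^0+\epsilon I)(I-ee^T)$, rescaled to have unit $(1,1)$ entry if there is an intercept. This matrix has rank $p-1$ and kernel spanned by $e$. At the corresponding configuration,

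$$\det R_i=-\ell_ix_i^T\mathrm{adj}(D_i)x_i\ne0,\qquad\Psi_i=0.$$

The gradient $\nabla_{\xi_i}\Psi_i$ is nonzero there. Without an intercept, $x_i^T\nabla\Psi_i=2(\Psi_i-1)=-2$. With an intercept, a zero gradient would make $R_i^{-1}x_i$ a multiple of the first unit vector. Since $(R_i)_{11}=1-\ell_i$, this would give $\Psi_i=1/(1-\ell_i)\ne0$.

Now apply the implicit function theorem. For large $C_0$ and all parameters near $\theta$, the event $E_i$ occupies Lebesgue measure at least $c\delta$ in a compact neighborhood of this configuration. A finite cover of $\Theta$ makes $c$, $C_0$ and the compact set uniform. Given $U$, the parameter is independent of the configuration, whose density is bounded below on that compact set. Hence $\Pr(E_i|U)\ge c\delta$.

*Step 3: $\Pr(E_i\cap E_k|U)\le C\delta^2$ if $|P_{ik}|\le\epsilon_0$, for a small constant $\epsilon_0$.* Fix all regressors except $\xi_i$ and $\xi_k$. Around each point of $E_i\cap E_k$ there is a ball, with radius depending only on $C_0$ and $p$, on which $R_i^{-1}$ and $R_k^{-1}$ are bounded. On this ball, $\Psi_i$ and $\Psi_k$ have bounded second derivatives, and

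$$\|\nabla_{\xi_k}\Psi_i\|+\|\nabla_{\xi_i}\Psi_k\|\le C|P_{ik}|.$$

Choose the coordinates of $\xi_i$ and $\xi_k$ along which $\Psi_i$ and $\Psi_k$, respectively, have the largest absolute derivative at the center. If the radius and $\epsilon_0$ are small, the Jacobian of $(\Psi_i,\Psi_k)$ in these two coordinates stays close to a constant diagonal matrix with entries of modulus at least $1/(C_0\sqrt p)$. The map is then bi-Lipschitz on each two-dimensional slice of the ball. So $E_i\cap E_k$ has measure at most $C\delta^2$ in the ball. A bounded number of such balls cover $E_i\cap E_k$, and the density is bounded.

*Step 4.* Each row of $P$ has at most $\epsilon_0^{-2}$ entries of modulus above $\epsilon_0$. We can therefore select at least $cm$ indices satisfying (5) with $|P_{ik}|\le\epsilon_0$ for all pairs. For any $N$ of them, Bonferroni's inequality gives

$$\Pr\Big(\bigcup E_i\Big|U\Big)\ge cN\delta-CN(N-1)\delta^2.$$

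Take $N$ to be a small multiple of $\min(m,1/\delta)$, rounded up, and average over $U$. ∎

### Proof of Theorem 1

We first note that $K\le m\sqrt n$. This is clear if $K\le\sqrt n$, and otherwise follows from $m\ge K^2/n$.

*Proof of Part (a).* Let $\mathcal B$ be the total of the finitely many sums in Lemma 2(i). The rows outside $\mathcal G$ contribute at most $C\mathcal B$ to each of $\hat H^T\hat B$, $\hat H^T\hat H$ and $\hat H^T(\hat f+\hat\varepsilon)$. Also $\hat Y=\hat B\vartheta+\hat f+\hat\varepsilon$. By Lemmas 2(i) and 3, except with probability $C(K/n+m/\sqrt n)\le Cm/\sqrt n$,

$$\|\hat\vartheta-\vartheta\|\le Cn^{-1}(\|\tilde H^T\varepsilon\|+\|\mathcal R\|+\mathcal B).$$

We have $E\|\tilde H^T\varepsilon\|^2\le Cn$. By B.3, $\mu_n\le Cn^{1/6}$, so $E\|\mathcal R\|\le C(m^2n)^{1/3}$. Thus, for $t\le1$,

$$\Pr(\|\hat\vartheta-\vartheta\|>t)\le C\Big\{\frac1{nt^2}+\frac{(m^2n)^{1/3}}{nt}+\frac m{\sqrt{nt}}\Big\}.$$

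The middle term is the geometric mean of the other two with weights $1/3$ and $2/3$, so it can be dropped.

*Proof of Part (b).* Let $z$ be the first column of $Z$. Since $\hat z$ is a column of both $\hat B$ and $\hat H$, the normal equations give $\hat z^T(\hat Y-\hat B\hat\vartheta)=0$. With $\|\cdot\|_F$ the Frobenius norm, it follows that

$$\|\hat B\|_F^2\,\|\hat\vartheta-\vartheta\|\ge|z^TM^TM(f+\varepsilon)|. \tag{16}$$

Suppose that independent variables $X_j$ have variances at least $c$ and fourth central moments at most $C$. The Paley–Zygmund inequality then gives $\Pr\{|a_0+\sum_ja_jX_j|\ge c(\sum_{j\geq1}a_j^2)^{1/2}\}\ge c$ for all constants $a_j$.

Apply this first to $z$, given the $(u_i,x_i)$, along the leading eigenvector of $M^TM$. We get $\|M^TMz\|\ge c\|M\|^2$ with conditional probability at least $c$. Apply it next to $\varepsilon$, given all the covariates. Together with Lemma 2(ii), this yields

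$$\Pr\{|z^TM^TM(f+\varepsilon)|\ge c_3s\}\ge c_4m/\sqrt s\qquad(s\ge m^2). \tag{17}$$

For large $L$, Lemmas 2(i) and 3(i) give

$$\Pr\{\|\hat B\|_F^2>L(n+s)\}\le C\Big(\frac1n+\frac K{Ln}+\frac m{\sqrt{Ls}}\Big). \tag{18}$$

If $m^2\le s\le\max(m^2,n)$, then $m/\sqrt s\ge\max(K/n,n^{-1/2})$. We can therefore fix $L$ so that, for large $n$, the bound in (18) is at most half the bound in (17) throughout this range. By (16), with probability at least $c_4m/(2\sqrt s)$,

$$\|\hat\vartheta-\vartheta\|\ge\frac{c_3}{2L}\min(1,s/n).$$

Take $t_0=\min\{1,c_3/(4L)\}$ and $s=\max(m^2,nt/t_0)$. ∎

### Proof of Theorem 2

Part (a) follows from Theorem 1 with fixed $t$.

For (b), condition on the covariates. The fourth moments of the summands of $\tilde H^T\varepsilon$ have expected total $O(n)$. By B.6 and Lyapunov's theorem,

$$n^{-1/2}\tilde H^T\varepsilon\xrightarrow{\mathcal D}N(0,Q_3). \tag{19}$$

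If $m=o(n^{1/4})$, then $\mathcal B=O_p(m^2)$ and $\mathcal R=O_p\{(m^2n)^{1/3}\}$ are both $o_p(\sqrt n)$. Hence $\sqrt n(\hat\vartheta-\vartheta)=\Phi n^{-1/2}\tilde H^T\varepsilon+o_p(1)$.

Otherwise $m\ge cn^{1/4}$ along a subsequence. Along it, Theorem 1(b) gives

$$\liminf\Pr(\sqrt n\|\hat\vartheta-\vartheta\|>s)\ge cs^{-1/2}\quad\text{for every }s\ge1,$$

which excludes a normal limit.

For (c), apply both parts of Theorem 1 with $t=sm^2/n$ and use the portmanteau theorem.

For (d), the lower bound follows from Theorem 1(b) at $t=t_0$. Integrating Theorem 1(a) against $2t\,dt$ on $[n^{-1/2},1]$ gives the upper bound $C(n^{-1}\log n+m/\sqrt n)\le Cm/\sqrt n$. ∎

### Proof of Theorem 3

By Lemma 3(ii) and (iii), $\sqrt n(\check\vartheta-\vartheta)=\Phi n^{-1/2}\tilde H^T\varepsilon+o_p(1)$. Part (a) follows from (19).

By Lemma 3(i) and part (a), $\|\hat Y_{\mathcal G}-\hat B_{\mathcal G}\check\vartheta-\varepsilon\|=o_p(\sqrt n)$. Part (b) follows from $n^{-1}\|\varepsilon\|^2\xrightarrow{P}\sigma^2$, Lemma 3(ii) and $Q_3=\sigma^2Q_2$. ∎
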